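# Power Control With Heterogeneous Users: Which Gain Matrices Guarantee Unique and Computable Equilibria

Claude

*Autonomous unpublished manuscript*

*Abstract*—Links sharing parallel Gaussian subchannels play a game in which some maximize rate and the others maximize energy efficiency. We classify this game by the gain matrices of its individual subchannels. The classes considered are closed under removing and relabeling users, while noise levels, power parameters, objectives and subchannel access are left free. First, a class of noise-normalized gain matrices guarantees a unique Nash equilibrium if and only if each member is the inverse of a row diagonally dominant M-matrix. This condition allows arbitrarily large total interference. Under it, a two-layer distributed algorithm with small steps and an exact inner layer converges globally. Second, computation obeys a dichotomy. If every cross-gain matrix in the class becomes an inverse M-matrix when any positive multiple of the identity is added, an $\epsilon$-equilibrium can be found in time polynomial in the input size, the dynamic range and $1/\epsilon$. For every other class of rational matrices, the problem is PPAD-hard at constant accuracy and constant dynamic range. In particular, it is hard under arbitrarily weak symmetric cross gains, for which the pure rate game is solved by a contraction.

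## I. Introduction

A wireless device may value throughput or battery life, and a decentralized network cannot impose one objective on all of its links. Stupia, Sanguinetti, Bacci and Vandendorpe [1] modeled this situation by a *heterogeneous* game, in which each link maximizes either its rate or its energy efficiency (EE). They asked when the Nash equilibrium (NE) is unique and how it can be reached.

A designer needs answers that remain valid when users change objective, when budgets change, and when subchannels are added. This calls for conditions that can be checked one subchannel at a time and that involve only relative gains. We determine the weakest conditions of this kind, both for uniqueness and for efficient approximation.

### A. Related works

The rate game goes back to [2]. Its waterfilling map is a contraction when the matrix of worst-case cross gains has spectral radius below one [4]; see also [3]. On the parallel multiple access channel, its NE is unique for almost all gains [5].

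On a single carrier, EE games can be treated with standard interference functions [6]–[8]. For several carriers or antennas, [6], [9] and [10] give sufficient conditions that require weak coupling. In [1], the heterogeneous game is written as a quasi-variational inequality. Uniqueness is obtained from a weak-interference condition and a Lipschitz bound on an implicitly defined power map. Convergence of the distributed algorithm of [1] depends on a conjectured co-coercivity property. Thiran, Stupia and Vandendorpe [11] improve the interference condition for EE users and extend it to multiple antennas. They retain a Lipschitz hypothesis, note that it is hard to verify, and leave its simplification open. We know of no published converse to these results, and of no published hardness result for this game.

Several of our tools come from other fields. Inverse M-matrices are the kernels of finite potential theory [12]. Our comparison argument is the least-element principle for complementarity problems [13], which [14] applies to linear demand systems. The monotone algorithm follows price adjustment under gross substitutes [15], and the scaling argument follows Yates [7]. Our converses are similar in spirit to the maximal domain theorem of [16] and to the hardness theorem for non-monotone markets in [17]. The reduction starts from the Pure-Circuit problem [18].

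### B. Contributions

Both main theorems concern classes of subchannel matrices that are closed under removing and relabeling users.

1. *Uniqueness (Theorem 1).* All games built from a class of noise-normalized matrices have a unique NE exactly when the class consists of *potential matrices*. The test is one matrix inversion per subchannel. No Lipschitz hypothesis is needed.
2. *Distributed convergence (Proposition 5).* For potential matrices, a two-layer algorithm with small steps and an exact inner layer converges from every starting point, eventually at a linear rate. Co-coercivity is not used.
3. *Complexity (Theorem 2).* Every class of rational cross-gain matrices either admits an approximation algorithm polynomial in the input size, the dynamic range and $1/\epsilon$, or is PPAD-hard with the last two fixed. An explicit algebraic condition separates the cases.

Weak interference is therefore neither necessary nor sufficient for these guarantees. A spread-spectrum uplink with any number of users has a unique NE. A symmetric three-user pattern with arbitrarily small cross gains already generates PPAD-hard games.

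The converses are statements about classes. A particular game outside our conditions may still have a unique NE, for example by the criteria of [1], [11].

### C. Organization

Section II defines the game and the matrix classes. Section III rewrites the game in terms of water levels. Section IV treats uniqueness, and Section V treats computation. Section VI gives examples and Section VII concludes. The longer proofs are in the appendices.

### D. Notation

Vector and matrix inequalities are entrywise, $[x]^+=\max\{x,0\}$, and logarithms are natural. We write $\mathbf 1$ for the all-one vector, $\mathbf e_j$ for a unit vector, and $\mathbf G_{IJ}$ for the submatrix with rows $I$ and columns $J$. A *gain matrix* is a nonnegative square matrix with unit diagonal.

## II. Nash Equilibrium Problem

### A. The heterogeneous game

There are $K$ users and $N$ subchannels. User $k$ has access to a nonempty set $\mathcal N_k$ of subchannels. Sums over $n$ for user $k$ run over $\mathcal N_k$, and the vectors and matrices of subchannel $n$ are indexed by the users with access to it. With channel coefficients $H_{ki}(n)$ and noise variances $\sigma_k^2(n)>0$, put

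$$\xi_k(n)=\frac{\sigma_k^2(n)}{|H_{kk}(n)|^2},\qquad D_{ki}(n)=\frac{|H_{ki}(n)|^2}{|H_{kk}(n)|^2},\qquad C_{ki}(n)=D_{ki}(n)\frac{\xi_i(n)}{\xi_k(n)}. \tag{1}$$

We call $\mathbf D(n)$ the *cross-gain matrix* and $\mathbf C(n)$ the *noise-normalized matrix*. The entry $C_{ki}(n)$ is the signal-to-noise ratio of transmitter $i$ at receiver $k$, divided by that at its own receiver. The two matrices are diagonally similar.

User $k$ chooses powers $p_k(n)\ge0$ with $\sum_np_k(n)\le P_k$, where $P_k>0$. Its interference plus noise and its rate are

$$z_k(n)=\xi_k(n)+\sum_{i\ne k}D_{ki}(n)p_i(n),\qquad R_k=\sum_n\log\Big(1+\frac{p_k(n)}{z_k(n)}\Big).$$

In the game $\mathcal G$, a rate user has utility $R_k$. An EE user has utility $R_k/(\Psi_k+\sum_np_k(n))$, where $\Psi_k>0$ is its circuit power. A feasible profile is an *$\epsilon$-NE* if every user obtains at least $1-\epsilon$ times its best-response utility.

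Waterfilling at level $w$ means $p_k(n)=[w-z_k(n)]^+$. Define

$$\phi(w,z)=\max_{p\ge0}\{w\log(1+p/z)-p\},\qquad Q_k=\sum_n[w-z_k(n)]^+,\qquad V_k=\sum_n\phi(w,z_k(n)). \tag{2}$$

For fixed interference, $Q_k$ and $V_k$ vanish up to $w=\min_nz_k(n)$ and then increase strictly to infinity. With $p=[w-z]^+$ and $w>0$,

$$\phi(w,z)=wf(p/w),\qquad f(s)=-\log(1-s)-s. \tag{3}$$

The function $f$ is convex and increasing on $[0,1)$, with $f(0)=0$ and $f'(s)=s/(1-s)$.

**Proposition 1** ([1, Sec. II]). *Each best response is unique. It is waterfilling at the level for which $Q_k/P_k=1$ for a rate user, and $\max\{Q_k/P_k,V_k/\Psi_k\}=1$ for an EE user.*

In formulas of this type, we set $1/\Psi_k=0$ for rate users.

### B. Classes of gain matrices

A nonnegative nonsingular matrix $\mathbf G$ is an *inverse M-matrix* if the off-diagonal entries of $\mathbf G^{-1}$ are nonpositive. It is a *potential matrix* if, in addition, $\mathbf G^{-1}\mathbf 1\ge\mathbf 0$. Potential matrices are the Green matrices of finite transient continuous-time Markov chains [12]. We also define

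$$\overline{\mathcal M}=\{\text{gain matrices }\mathbf G:\ \mathbf G+t\mathbf I\text{ is an inverse M-matrix for every }t>0\}.$$

A class of gain matrices is *hereditary* if it is closed under taking principal submatrices and under simultaneous permutation of rows and columns. The gain matrices of each of the three kinds above form a hereditary class [12], [20].

A *P-matrix* is a matrix whose principal minors are all positive. We use the following standard facts [13], [19], [20].

- **(F1)** A matrix $\mathbf G$ fails to be a P-matrix exactly when some $\mathbf v\ne\mathbf 0$ satisfies $v_k[\mathbf G\mathbf v]_k\le0$ for all $k$. For a P-matrix, the problem $\mathbf s\ge\mathbf 0$, $\mathbf G\mathbf s\ge\mathbf q$, $\mathbf s^T(\mathbf G\mathbf s-\mathbf q)=0$ has a unique solution, which is Lipschitz in $\mathbf q$.
- **(F2)** An inverse M-matrix $\mathbf G$ is a P-matrix, and its principal submatrices are inverse M-matrices. The principal submatrices of $\mathbf G^{-1}$ have nonnegative inverses. So does $\mathbf G^{-1}$ plus any nonnegative diagonal matrix. Some positive diagonal $\boldsymbol\Lambda$ makes $\boldsymbol\Lambda\mathbf G+\mathbf G^T\boldsymbol\Lambda$ positive definite.

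For an inverse M-matrix and $t>0$,

$$(\mathbf G+t\mathbf I)^{-1}=t^{-1}\big[\mathbf I-(\mathbf I+t\mathbf G^{-1})^{-1}\big]. \tag{4}$$

Hence $\overline{\mathcal M}$ contains every gain matrix that is an inverse M-matrix. Finally, if $\mathbf G$ is a P-matrix and $S$ contains all indices except $j$, then

$$\mathbf G_{SS}^{-1}\mathbf G_{Sj}=-[\mathbf G^{-1}]_{Sj}\big/[\mathbf G^{-1}]_{jj},\qquad[\mathbf G^{-1}]_{jj}>0. \tag{5}$$

## III. Water-Level Formulation of $\mathcal G$

Throughout this section, every $\mathbf D(n)$ is an inverse M-matrix, with inverse $\mathbf M(n)$. Fix water levels $\mathbf w\in\mathbb R_+^K$. The waterfilling equations then separate across subchannels. Dropping the index $n$, they read

$$\mathbf p\ge\mathbf 0,\qquad\boldsymbol\xi+\mathbf D\mathbf p\ge\mathbf w,\qquad\mathbf p^T(\boldsymbol\xi+\mathbf D\mathbf p-\mathbf w)=0. \tag{6}$$

By (F1), there is a unique solution $\boldsymbol\pi(\mathbf w)$, and it is continuous in $\mathbf w$.

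**Proposition 2.** *If $\mathbf w\le\mathbf w'$, then*

$$\pi_k(\mathbf w')\le\pi_k(\mathbf w)+M_{kk}(w'_k-w_k). \tag{7}$$

*If $\mathbf C$ is a potential matrix, then also $\boldsymbol\pi(t\mathbf w)\ge t\boldsymbol\pi(\mathbf w)$ for $t\ge1$.*

*Proof:* See Appendix A. ∎

Thus a user whose level is fixed never increases its power when other users raise their levels, even after all indirect reactions have taken place.

Let $Q_k(\mathbf w)$ and $V_k(\mathbf w)$ be the quantities (2) at level $w_k$, with the interference generated by the solutions of (6). Define the *load* of user $k$ by

$$T_k(\mathbf w)=\min\Big\{2,\ \max\Big\{\frac{Q_k(\mathbf w)}{P_k},\frac{V_k(\mathbf w)}{\Psi_k}\Big\}\Big\}.$$

By Proposition 1, the equilibria of $\mathcal G$ are in one-to-one correspondence with the solutions of $\mathbf T(\mathbf w)=\mathbf 1$. Put

$$L_k=\sum_nM_{kk}(n)\max\Big\{\frac1{P_k},\frac{2P_k}{\Psi_k\xi_k(n)}\Big\},\qquad W_k=\min_n\Big\{\xi_k(n)+\sum_iD_{ki}(n)P_i\Big\}.$$

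If $\mathbf T(\mathbf w)\le\mathbf 1$, all budgets are respected, and (6) gives $w_k\le W_k$.

**Proposition 3.** *If $\mathbf w\le\mathbf w'$, then*

$$T_k(\mathbf w')\le T_k(\mathbf w)+L_k(w'_k-w_k). \tag{8}$$

*If every $\mathbf C(n)$ is a potential matrix, then for $t\ge1$,*

$$T_k(t\mathbf w)\ge\min\{2,tT_k(\mathbf w)\}. \tag{9}$$

*Proof:* See Appendix A. ∎

## IV. Analysis of the Nash Equilibria

In the setting of Section III, choose $0<\tau_k\le1/L_k$ and define

$$A_k(\mathbf w)=w_k+\tau_k(1-T_k(\mathbf w)). \tag{10}$$

The map $\mathbf A$ is continuous and, by (8), order preserving. Since $\mathbf A(\mathbf 0)\ge\mathbf 0$, it maps $\mathbb R_+^K$ into itself. Its fixed points are the equilibrium levels.

**Proposition 4.** *If every $\mathbf D(n)$ is an inverse M-matrix, the equilibrium levels form a nonempty complete lattice. The iterates of $\mathbf A$ from $\mathbf 0$ respect all budgets and increase to its least element.*

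*Proof:* The set $\mathcal W=\{\mathbf w\ge\mathbf 0:\mathbf T(\mathbf w)\le\mathbf 1\}$ equals $\{\mathbf w\ge\mathbf 0:\mathbf w\le\mathbf A(\mathbf w)\}$. It contains $\mathbf 0$, is bounded, and is invariant under $\mathbf A$. Let $\bar{\mathbf w}$ be its supremum. Every $\mathbf w\in\mathcal W$ satisfies $\mathbf w\le\mathbf A(\mathbf w)\le\mathbf A(\bar{\mathbf w})$, so $\bar{\mathbf w}\le\mathbf A(\bar{\mathbf w})$. Then $\mathbf A(\bar{\mathbf w})\in\mathcal W$, which forces $\mathbf A(\bar{\mathbf w})=\bar{\mathbf w}$.

Tarski's fixed-point theorem [21] now applies on $[\mathbf 0,\bar{\mathbf w}]$, which contains all fixed points. The iterates from $\mathbf 0$ stay in $\mathcal W$, increase, and lie below every fixed point. Their limit is a fixed point by continuity. ∎

**Theorem 1** (Uniqueness). *For a hereditary class $\mathcal C$ of gain matrices, the following are equivalent.*

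1. *Every game $\mathcal G$ with $\mathbf C(n)\in\mathcal C$ for all $n$ has exactly one NE.*
2. *Every member of $\mathcal C$ is a potential matrix.*

*In particular, a game whose matrices $\mathbf C(n)$ are all potential matrices has exactly one NE, whatever its other parameters.*

*Proof:* Assume 2. An NE exists by Proposition 4. Suppose $\mathbf w\ne\mathbf w'$ are equilibrium levels. Both are positive, and we may assume that $t=\max_iw'_i/w_i>1$. Let $k$ attain the maximum. Then $\mathbf w'\le t\mathbf w$, with equality in coordinate $k$. By (8) and (9),

$$1=T_k(\mathbf w')\ge T_k(t\mathbf w)\ge\min\{2,t\}>1,$$

a contradiction. For the converse, Appendix B builds a game with two equilibria from any gain matrix that is not a potential matrix. ∎

**Remark 1.** Under condition 2, let one user switch from rate to EE. For common step sizes, $\mathbf A$ decreases pointwise, so no equilibrium level rises. An EE user with a slack budget has efficiency $1/w_k$. Hence every EE user whose budget is slack before and after the switch weakly gains from it.

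## V. Algorithms and Complexity

### A. A distributed algorithm

---

**Algorithm 1: Water-level adjustment**

**Data.** Choose $\mathbf w^{(0)}\ge\mathbf 0$ and steps $0<\tau_k\le1/L_k$. Set $j=0$.

**Step 1.** Solve (6) at $\mathbf w^{(j)}$ on every subchannel.

**Step 2.** Each user computes its load and sets $w_k^{(j+1)}=w_k^{(j)}+\tau_k(1-T_k(\mathbf w^{(j)}))$.

**Step 3.** Increase $j$ and return to Step 1.

---

Step 1 can be carried out by repeating

$$p_k(n)\leftarrow\big[p_k(n)+\theta\,(w_k-z_k(n)-p_k(n))\big]^+ .$$

For small $\theta>0$, the matrix $\mathbf I-\theta\mathbf D(n)$ is a contraction in the Euclidean norm weighted by the $\boldsymbol\Lambda$ of (F2). Taking positive parts is nonexpansive in that norm, so this iteration converges to the solution of (6). Once the step sizes are fixed, both layers use only a user's own parameters and its measured interference.

**Proposition 5.** *Suppose every $\mathbf C(n)$ is a potential matrix and Step 1 is exact. Let $\mathbf w^\star$ be the equilibrium levels, $\Delta_j=\max_k|w_k^{(j)}/w_k^\star-1|$, and $\rho=\min_k\tau_k/W_k$. Then*

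$$\Delta_{j+1}\le\Delta_j-\rho\min\{\Delta_j,1\}.$$

*Proof:* Put $m=\min\{\Delta_j,1\}$, so that $(1-m)\mathbf w^\star\le\mathbf w^{(j)}\le(1+\Delta_j)\mathbf w^\star$. By (9) and $\mathbf T(\mathbf 0)=\mathbf 0$, the loads are at most $1-m$ at the lower endpoint and at least $1+m$ at the upper one. Since $\mathbf A$ preserves order,

$$(1-m)w_k^\star+\tau_km\le w_k^{(j+1)}\le(1+\Delta_j)w_k^\star-\tau_km.$$

Divide by $w_k^\star$ and use $w_k^\star\le W_k$. ∎

### B. A complexity dichotomy

A game has *dynamic range at most $U$* if all $D_{ki}(n)\le U$ and all noise levels $\xi_k(n)$, budgets and circuit powers lie in $[1/U,U]$. Inputs are rational.

**Theorem 2** (Dichotomy). *Let $\mathcal D$ be a hereditary class of rational gain matrices, and consider the games with $\mathbf D(n)\in\mathcal D$ for all $n$.*

*(a) If $\mathcal D\subseteq\overline{\mathcal M}$, an $\epsilon$-NE can be computed in time polynomial in the input length, the dynamic range $U$, and $1/\epsilon$.*

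*(b) Otherwise, there are constants $\epsilon>0$ and $U$ such that computing an $\epsilon$-NE is PPAD-hard for games of dynamic range at most $U$. This holds even if each user has access to at most four subchannels.*

*Proof:* Part (a) is proved in Appendix C by discretizing Algorithm 1. Part (b) is proved in Appendix D, where any matrix outside $\overline{\mathcal M}$ is used to build logic gates, with EE users as amplifiers and rate users as switches. ∎

**Corollary 1.** *For every rational $h\in(0,1)$ there is $\epsilon>0$ such that computing an $\epsilon$-NE is PPAD-hard even if every $\mathbf D(n)$ is symmetric, no subchannel has more than three users, and*

$$\sum_{i\ne k}\max_nD_{ki}(n)\le8h\quad\text{for all }k.$$

*Proof:* Apply Theorem 2(b) to the hereditary class generated by

$$\mathbf D_h=\begin{pmatrix}1&h&0\\h&1&h\\0&h&1\end{pmatrix}.$$

The corner entry of $(\mathbf D_h+t\mathbf I)^{-1}$ is $h^2/\det(\mathbf D_h+t\mathbf I)$, which is positive for large $t$. Hence $\mathbf D_h\notin\overline{\mathcal M}$. Each user has at most four subchannels and at most two interferers on each. ∎

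**Remark 2.** If $h<1/8$ and all users of these same networks maximize rate, the best-response map is a contraction of modulus at most $8h$ [4]. The hardness is therefore caused by the EE users.

## VI. Examples

**Proposition 6.** *A gain matrix $\mathbf C$ is a potential matrix in each of the following cases.*

*(a) It has order two, $C_{12},C_{21}\le1$, and $C_{12}C_{21}<1$.*

*(b) It is symmetric, and $\min\{C_{kl},C_{li}\}\le C_{ki}<1$ for all $l$ and all $k\ne i$.*

*(c) $\sum_{l\ne k}C_{kl}<1$ for all $k$, and $\sum_{l\ne k,i}C_{kl}C_{li}\le C_{ki}$ for all $k\ne i$.*

*(d) For a metric $d$ on the links and constants $\ell>0$, $\alpha\ge1$, $\kappa\ge1$, the numbers $B_{ki}=(\ell/d_{ki})^\alpha$, $k\neq i$, satisfy*

$$\kappa^{-1}B_{ki}\le C_{ki}\le\kappa B_{ki},\qquad2^\alpha\kappa^3\max_k\sum_{i\ne k}B_{ki}\le1.$$

*Proof:* See Appendix E. ∎

Case (a) covers networks of any size in which each subchannel is shared by at most two links and every transmitter is heard strictly best at its own receiver.

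Case (b) includes an uplink with processing gain $1/\theta>1$, where $|H_{ki}(n)|^2=\theta|H_{ii}(n)|^2$ for $k\ne i$ and the noise is common. Then $C_{ki}(n)=\theta$ for any direct gains. With $K$ users on a subchannel, $\mathbf D(n)-\mathbf I$ has spectral radius $(K-1)\theta$, which can be arbitrarily large. For $\theta=1$ the matrix is singular but lies in $\overline{\mathcal M}$, so Theorem 2(a) also covers the parallel multiple access channel.

Case (d) covers well-separated links with power-law path loss and bounded fading, at every signal-to-noise ratio. Different subchannels of one network may fall under different cases.

## VII. Conclusion

Potential matrices form the largest hereditary class that guarantees a unique equilibrium of the heterogeneous game. Unless PPAD is solvable in polynomial time, the rational matrices in $\overline{\mathcal M}$ form the largest hereditary class that admits approximation in the sense of Theorem 2(a). In both cases the deciding property is a sign condition on the inverse gain matrix.

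These are worst-case classifications. They do not decide typical instances with unbounded independent fading. They also bypass the co-coercivity conjecture of [1] without deciding it.

## Appendix A: Proof of Propositions 2 and 3

Write $\mathbf v(\mathbf w)=\boldsymbol\xi+\mathbf D\boldsymbol\pi(\mathbf w)$. We first show that

$$\mathbf v(\mathbf w)\text{ is the least element of }\{\bar{\mathbf v}:\bar{\mathbf v}\ge\mathbf w,\ \mathbf M(\bar{\mathbf v}-\boldsymbol\xi)\ge\mathbf 0\}. \tag{11}$$

It belongs to this set by (6). Given another element $\bar{\mathbf v}$, let $\mathbf d=\mathbf v(\mathbf w)-\bar{\mathbf v}$ and $S=\{k:d_k>0\}$. On $S$ we have $v_k>w_k$, so $\pi_k=0$ and $[\mathbf M\mathbf d]_k\le0$. Hence $\mathbf M_{SS}\mathbf d_S\le-\mathbf M_{SS^c}\mathbf d_{S^c}\le\mathbf 0$. Since $\mathbf M_{SS}^{-1}\ge\mathbf 0$, the set $S$ is empty.

*Proof of Proposition 2.* Let $\mathbf w\le\mathbf w'$. By (11), $\mathbf d=\mathbf v(\mathbf w')-\mathbf v(\mathbf w)\ge\mathbf 0$. If $\pi_k(\mathbf w')=0$, then (7) is immediate. Otherwise $v_k(\mathbf w')=w'_k$, so $d_k\le w'_k-w_k$, and

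$$\pi_k(\mathbf w')-\pi_k(\mathbf w)=[\mathbf M\mathbf d]_k\le M_{kk}d_k.$$

This proves (7).

If $\mathbf C$ is a potential matrix, then $\mathbf M\boldsymbol\xi\ge\mathbf 0$ by (1). The vector $\bar{\mathbf v}=t\mathbf v(\mathbf w)$ satisfies $\bar{\mathbf v}\ge t\mathbf w$ and

$$\mathbf M(\bar{\mathbf v}-\boldsymbol\xi)=t\boldsymbol\pi(\mathbf w)+(t-1)\mathbf M\boldsymbol\xi\ge t\boldsymbol\pi(\mathbf w).$$

By (11), $\mathbf d=\mathbf v(t\mathbf w)-\bar{\mathbf v}\le\mathbf 0$. If $\pi_k(\mathbf w)>0$, then $\bar v_k=tw_k$, so $d_k=0$ and $[\mathbf M\mathbf d]_k\ge0$. Therefore $\pi_k(t\mathbf w)\ge[\mathbf M(\bar{\mathbf v}-\boldsymbol\xi)]_k\ge t\pi_k(\mathbf w)$. If $\pi_k(\mathbf w)=0$, there is nothing to prove.

*Proof of Proposition 3.* Inequality (8) is trivial if $T_k(\mathbf w)=2$ or $w'_k=0$. If $T_k(\mathbf w)<2$ and the untruncated load exceeds $2$ at $\mathbf w'$, replace $\mathbf w'$ by a point of the segment $[\mathbf w,\mathbf w']$ at which it equals $2$. We may thus assume that the truncation is inactive at both points. In particular, $Q_k(\mathbf w')\le2P_k$.

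Let $p$ and $p'$ be the two powers of user $k$ on subchannel $n$. Since $f$ is convex and $f(0)=0$, the quantity $wf(p/w)$ is nonincreasing in $w$. By (3), the contribution of this subchannel to $V_k$ grows by at most

$$w'_k\big[f(p'/w'_k)-f(p/w'_k)\big]\le f'(p'/w'_k)\,(p'-p).$$

Here $0\le f'(p'/w'_k)\le p'/\xi_k(n)\le2P_k/\xi_k(n)$. Applying (7) and summing over $n$ bounds the growth of both $Q_k/P_k$ and $V_k/\Psi_k$ by $L_k(w'_k-w_k)$. This proves (8).

For potential matrices, Proposition 2 shows that no ratio $\pi_k/w_k$ decreases when $\mathbf w$ is multiplied by $t\ge1$. Hence $Q_k$ and $V_k$ grow by a factor of at least $t$, which proves (9).

## Appendix B: Proof of the Converse in Theorem 1

Let $\mathbf C\in\mathcal C$ not be a potential matrix.

*Case 1: $\mathbf C$ is not a P-matrix.* Take $\mathbf v$ from (F1) and restrict $\mathbf C$ to its support. Use two subchannels with $\mathbf D=\mathbf C$ and $\boldsymbol\xi=\mathbf 1$, and rate users with $P_k=|v_k|$. Splitting every budget equally is an NE.

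The profile $\mathbf p(1)=[\mathbf v]^+$, $\mathbf p(2)=[-\mathbf v]^+$ is a second NE. Indeed, if $v_k>0$, the level of user $k$ is

$$1+[\mathbf C\mathbf p(1)]_k\le1+[\mathbf C\mathbf p(2)]_k=z_k(2).$$

The case $v_k<0$ is symmetric.

*Case 2: $\mathbf C$ is a P-matrix.* We first find an inverse M-matrix $\mathbf G=\mathbf C_{SS}$ and an effective noise vector $\boldsymbol\zeta>\mathbf 0$ such that $\mathbf G^{-1}\boldsymbol\zeta$ has a negative entry.

- If $\mathbf C$ is an inverse M-matrix, take $\mathbf G=\mathbf C$ and $\boldsymbol\zeta=\mathbf 1$.
- Otherwise, replace $\mathbf C$ by a minimal principal submatrix that is not an inverse M-matrix. Some column $j$ of $\mathbf C^{-1}$ has a positive off-diagonal entry. Let $S$ contain the other indices. By (5), $\mathbf G^{-1}\mathbf C_{Sj}$ has a negative entry. Take $\boldsymbol\zeta=\mathbf 1+P\mathbf C_{Sj}$ with $P$ large.

Label $S$ as $\{1,\dots,m\}$ so that $[\mathbf G^{-1}\boldsymbol\zeta]_1<0$. For small $t>0$, put

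$$\mathbf q=(t,t^2,\dots,t^2)^T,\qquad\boldsymbol\omega=\boldsymbol\zeta+\mathbf G\mathbf q,\qquad\boldsymbol\Omega=\operatorname{diag}(\boldsymbol\omega).$$

Form a subchannel with noise-normalized matrix $\mathbf C$ and $\xi_i=1/\omega_i$ for $i\in S$. If position $j$ is present, set $\xi_j=1$ and assign it to a rate user with budget $P$ and no other subchannel. That user transmits $P$ in every NE. The positions in $S$ then see the cross-gain matrix $\boldsymbol\Omega^{-1}\mathbf G\boldsymbol\Omega$ and the effective noise $\boldsymbol\Omega^{-1}\boldsymbol\zeta$.

Let $\mathbf p(w)$ solve (6) for these positions when all of them have level $w$. Put $V(w)=w\sum_if(p_i(w)/w)$. This function is continuous and vanishes for small $w$. Since $\mathbf p(1)=\boldsymbol\Omega^{-1}\mathbf q>\mathbf 0$, near $w=1$ we have

$$\mathbf p(w)/w=\boldsymbol\Omega^{-1}\mathbf G^{-1}(\boldsymbol\omega-\boldsymbol\zeta/w).$$

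Consequently,

$$V'(1)=\sum_i\Big[f\Big(\frac{q_i}{\omega_i}\Big)+f'\Big(\frac{q_i}{\omega_i}\Big)\frac{[\mathbf G^{-1}\boldsymbol\zeta]_i}{\omega_i}\Big]=\frac{[\mathbf G^{-1}\boldsymbol\zeta]_1}{\zeta_1^2}\,t+O(t^2)<0.$$

As $V(1)>0$, some $w'\in(0,1)$ satisfies $V(w')=V(1)$.

Take $m$ copies of the subchannel, each with its own rate user if one is needed. Assign $m$ EE users to the positions of $S$ by cyclic shifts, so that each user occupies each position once. Give them $\Psi_k=V(1)$ and $P_k=m$. At a common level $w\le1$, every one of them has $V_k=V(w)$ and a slack budget. By Proposition 1, the levels $1$ and $w'$ give two distinct equilibria.

## Appendix C: Proof of Theorem 2(a)

Let $\epsilon<1$ be rational. We compute a $2\epsilon$-NE.

Replace each $\mathbf D(n)$ by the inverse M-matrix $(\mathbf D(n)+\epsilon\mathbf I)/(1+\epsilon)$. This divides all cross gains by $1+\epsilon$, so it multiplies every utility by a factor in $[1,1+\epsilon]$. An $\epsilon$-NE of the new game is therefore a $2\epsilon$-NE of the original one.

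Apply (4) with $\mathbf G=\mathbf D(n)+(\epsilon/2)\mathbf I$ and $t=\epsilon/2$. It shows that $M_{kk}(n)\le4/\epsilon$ in the new game. Hence

$$L_k\le L:=8NU^3/\epsilon,\qquad W_k\le U+KU^2.$$

Start at $\mathbf w=\mathbf 0$. By (11), each problem (6) can be solved exactly by linear programming. The loads can then be estimated within $\epsilon/4$ in polynomial time. If the estimate for some user is at most $1-\epsilon/2$, raise that user's level by $\epsilon/(4L)$ and repeat.

By (8), the inequality $\mathbf T\le\mathbf 1$ is preserved. The process therefore stops within $4KL(U+KU^2)/\epsilon$ steps. At that point $1-\epsilon\le T_k\le1$ for every $k$.

Fix a user and its final interference. Its best-response level is at least $w_k$, so its best response uses total power in $[Q_k,P_k]$.

- Suppose $Q_k\ge(1-\epsilon)P_k$. The optimal rate is a concave function of total power and vanishes at zero. The user thus obtains at least $1-\epsilon$ times its best-response rate, with no more power. This suffices for either utility.
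- Otherwise it is an EE user with $(1-\epsilon)\Psi_k\le V_k\le\Psi_k$. By (2), any strategy with rate $R'$ and total power $Q'$ satisfies $w_kR'-Q'\le\Psi_k$, so its efficiency is at most $1/w_k$. The current efficiency is $(V_k+Q_k)/[w_k(\Psi_k+Q_k)]\ge(1-\epsilon)/w_k$.

The final profile is therefore an $\epsilon$-NE of the new game.

## Appendix D: Proof of Theorem 2(b)

Fix $\mathbf D\in\mathcal D\setminus\overline{\mathcal M}$. We extract an obstruction from $\mathbf D$, show that the game simulates a piecewise linear system, and build logic gates in that system.

### A. An obstruction

A *port* is a pair $(k,J)$, where $J$ is a nonempty set of indices of $\mathbf D$ and $k\notin J$. For $\mathbf q\in\mathbb R^J$, let $\mathcal S_J(\mathbf q)$ be the set of solutions of

$$s_j=\Big[q_j-\sum_{l\in J\setminus\{j\}}D_{jl}s_l\Big]^+,\qquad j\in J.$$

This set is nonempty by Brouwer's theorem and lies in $[\mathbf 0,[\mathbf q]^+]$. The correspondence $\mathcal S_J$ has a closed graph and is positively homogeneous. Call the port *inverting* if there are $\mathbf q$ and $j\in J$ such that

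$$\mathbf D_{kJ}\mathbf s>\mathbf D_{kJ}\mathbf s'\quad\text{for all }\mathbf s\in\mathcal S_J(\mathbf q),\ \mathbf s'\in\mathcal S_J(\mathbf q+\mathbf e_j). \tag{12}$$

**Lemma 1.** *Either $D_{ij}D_{ji}>1$ for some pair of indices, or $\mathbf D$ has an inverting port.*

*Proof:* Suppose neither holds. We show that $\mathbf D\in\overline{\mathcal M}$.

First,

$$\mathbf D_{kJ}\mathbf D_{JJ}^{-1}\ge\mathbf 0\quad\text{for every port such that }\mathbf D_{JJ}\text{ is an inverse M-matrix}. \tag{13}$$

To see this, take $\mathbf q=\lambda\mathbf D_{JJ}\mathbf 1$ with $\lambda$ large. The unique solutions at $\mathbf q$ and $\mathbf q+\mathbf e_j$ are $\lambda\mathbf 1$ and $\lambda\mathbf 1+\mathbf D_{JJ}^{-1}\mathbf e_j$. A negative entry in (13) would give (12).

Second,

$$D_{kl}\ge D_{kj}D_{jl}\quad\text{for all }k,j,l. \tag{14}$$

Only distinct indices need proof. If (14) fails, choose $0<\theta<D_{jl}$ with $D_{kj}\theta>D_{kl}$, and let $J=\{j,l\}$. At $\mathbf q=(\theta,0)$, the only solution is $(\theta,0)$. At $(\theta,1)$, a solution with $s_j>0$ would satisfy

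$$\theta=s_j+D_{jl}s_l\ge D_{jl}(D_{lj}s_j+s_l)\ge D_{jl},$$

which is impossible. The only solution there is $(0,1)$, so the port is inverting, a contradiction.

By (14), the relation $D_{ij}D_{ji}=1$ is an equivalence relation. Choose one representative of each class, write $\hat\imath$ for the representative of $i$, and let $\hat{\mathbf D}$ be the submatrix on the representatives. Again by (14),

$$D_{il}\ge D_{i\hat\imath}D_{\hat\imath\hat l}D_{\hat ll}\ge D_{i\hat\imath}D_{\hat\imath i}D_{il}D_{l\hat l}D_{\hat ll}=D_{il}.$$

Thus $\mathbf D=\mathbf X\hat{\mathbf D}\mathbf Y$, where the only nonzero entries of $\mathbf X$ and $\mathbf Y$ are $X_{i\hat\imath}=D_{i\hat\imath}$ and $Y_{\hat ll}=D_{\hat ll}$. The matrix $\mathbf Y\mathbf X$ is positive diagonal.

We claim that $\hat{\mathbf D}$ is an inverse M-matrix. Otherwise, take a minimal principal submatrix $\mathbf G$ that is not. Its order is at least three, because distinct representatives satisfy $D_{ij}D_{ji}<1$. For an index $k$ of $\mathbf G$, let $J$ contain its other indices. Let $\mathbf h^k$ be the row vector equal to $1$ at $k$ and to $-\mathbf G_{kJ}\mathbf G_{JJ}^{-1}$ on $J$. By (13), its entries on $J$ are nonpositive. Moreover,

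$$\mathbf h^k\mathbf G=\lambda_k\mathbf e_k^T,\qquad\lambda_k=\det\mathbf G/\det\mathbf G_{JJ}.$$

If $\det\mathbf G>0$, the rows of $\mathbf G^{-1}$ are $\mathbf h^k/\lambda_k$, and $\mathbf G$ is an inverse M-matrix. Hence $\det\mathbf G\le0$, and every $\lambda_k\le0$.

Take distinct $k,l,i$, and let $I$ contain all indices of $\mathbf G$ except $l$. The vector $\mathbf v=\mathbf h^k-h_l^k\mathbf h^l$ has $v_l=0$ and $\mathbf v_I\mathbf G_{II}=\lambda_k\mathbf e_k^T$. Therefore $v_i=\lambda_k[\mathbf G_{II}^{-1}]_{ki}\ge0$. On the other hand, $v_i\le h_i^k\le0$. So $h_i^k=0$ for every $i\ne k$, which gives $\lambda_k=G_{kk}=1$. This contradiction proves the claim.

Finally, for $t>0$, the Woodbury identity gives

$$(\mathbf D+t\mathbf I)^{-1}=t^{-1}\big[\mathbf I-\mathbf X(t\hat{\mathbf D}^{-1}+\mathbf Y\mathbf X)^{-1}\mathbf Y\big].$$

By (F2), its off-diagonal entries are nonpositive. Thus $\mathbf D\in\overline{\mathcal M}$, contrary to the choice of $\mathbf D$. ∎

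### B. Simulation of a piecewise linear system

Fix distinct indices $i_0,j_0$ with $a=D_{i_0j_0}>0$, and put $b=D_{j_0i_0}$. The choice is specified in the next subsection.

A *scheme* consists of *anchors* and *probes*. A probe $r$ has:

- a target anchor $v(r)$, a gain $g_r>0$, and a threshold $c_r\in\mathbb R$;
- a port $(k,J)$, with distinct anchors, called its *sources*, placed at the positions of $J$;
- offsets $\mathbf o_r\in\mathbb R^J$.

Each anchor occurs at most three times in total as a target or a source.

Given $y_r\in[0,1]$ and $\mathbf s_r\in\mathbb R_+^J$ for each probe, define

$$x_v=\sum_{r:\,v(r)=v}g_ry_r,\qquad F_r=bx_{v(r)}+(2-ab)y_r-\mathbf D_{kJ}\mathbf s_r+c_r. \tag{15}$$

Write $x_j$ for the value at the source in position $j$. The variables form an *$\eta$-solution* if, for every probe and every $j\in J$,

$$\Big|s_{r,j}-\Big[x_j+o_{r,j}+D_{jk}y_r-\sum_{l\in J\setminus\{j\}}D_{jl}s_{r,l}\Big]^+\Big|\le\eta, \tag{16}$$

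$$F_r>\eta\ \Rightarrow\ y_r=0,\qquad F_r<-\eta\ \Rightarrow\ y_r=1. \tag{17}$$

**Lemma 2.** *Fix $\eta>0$ and a finite list of gains, thresholds and offsets. There are constants $\epsilon>0$ and $U$ with the following property. Any scheme using this list can be converted in polynomial time into a game such that:*

- *its dynamic range is at most $U$, and each user has at most four subchannels;*
- *its cross-gain matrices are principal submatrices of $\mathbf D$, up to relabeling;*
- *an $\eta$-solution can be read from any $\epsilon$-NE in polynomial time.*

*Proof:* Anchors become EE users with budget $8$. Probes become rate users with a small rational budget $\delta$. All implied constants below are independent of $\delta$ and of the scheme.

Choose $\bar R$ so large that $3\log(1+\bar Rg/a)<\bar R$ for every listed gain $g$. Put $\gamma_r=\bar Rg_r/a$, and define $\gamma_v>0$ by

$$\log(1+\gamma_v)+\sum_{r:\,v(r)=v}\log(1+\gamma_r)=\bar R.$$

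There are three kinds of subchannel.

- Each anchor has a *private* subchannel with noise $1/(1+\gamma_v)$.
- Each probe shares a *target* subchannel with $v(r)$. The anchor occupies position $i_0$ and has noise $1/(1+\gamma_r)$. The probe occupies position $j_0$ and has noise $1+b-b\gamma_r/(1+\gamma_r)+\delta(c_r+1)$.
- Each probe shares a *source* subchannel with its sources. It occupies position $k$ and has noise $1+b$. The source at position $j$ has noise $1-\delta(o_{r,j}+D_{jk})$.

All noise levels are positive for small $\delta$. Let $\Psi_v$ be the sum of $\phi(1,\xi_v(n))$ over the private and target subchannels of $v$.

Consider a feasible profile in which every power is within $\delta^2$ of the corresponding best-response power. Let $\delta y_r$ be the power of probe $r$ on its target subchannel. Its other power is $\delta(1-y_r)+O(\delta^2)$. Let $\delta\mathbf s_r$ be the powers of the anchors on its source subchannel.

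*Anchors.* Fix the interference of anchor $v$, and consider a level $1+\delta x$ with $x$ bounded. On a source subchannel, $z_v\ge1-O(\delta)$, so the contribution to $V_v$ is $O(\delta^2)$. On a target subchannel, $z_v=1/(1+\gamma_r)+a\delta y_r$. The partial derivatives of $\phi$ at $(1,1/(1+\gamma))$ are $\log(1+\gamma)$ and $-\gamma$. Hence

$$V_v=\Psi_v+\delta\Big(\bar Rx-\sum_{r:\,v(r)=v}a\gamma_ry_r\Big)+O(\delta^2)=\Psi_v+\delta\bar R(x-x_v)+O(\delta^2).$$

Since $V_v$ is increasing in the level, it equals $\Psi_v$ at a level $1+\delta x_v+O(\delta^2)$. The budget is slack there, so this is the best-response level.

Waterfilling on the source subchannels now gives (16) with error $O(\delta)$. On the target subchannel of $r$, the anchor's power is

$$\frac{\gamma_r}{1+\gamma_r}+\delta(x_{v(r)}-ay_r)+O(\delta^2).$$

*Probes.* Up to $O(\delta^2)$, the quantity $z_r+p_r$ equals

$$1+b+\delta\big(c_r+1+bx_{v(r)}+(1-ab)y_r\big)$$

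on the target subchannel. On the source subchannel it equals $1+b+\delta(\mathbf D_{kJ}\mathbf s_r+1-y_r)$. The difference is $\delta F_r+O(\delta^2)$. Waterfilling over two subchannels therefore gives

$$\big|y_r-\min\{1,[y_r-F_r/2]^+\}\big|\le\kappa\delta$$

for an integer constant $\kappa$. Thus $F_r>2\kappa\delta$ implies $y_r\le\kappa\delta$, and $F_r<-2\kappa\delta$ implies $y_r\ge1-\kappa\delta$.

Round every $y_r$ within $\kappa\delta$ of $0$ or $1$ to that value. This changes (15) and (16) by $O(\delta)$. For a small enough fixed $\delta$, the result is an $\eta$-solution.

*Accuracy.* With $\delta$ fixed, there are finitely many types of user, and their interference vectors range over compact sets. Best responses are unique and continuous, and best utilities are positive. By compactness, there is $\epsilon_0>0$ such that in every $\epsilon_0$-NE all powers are within $\delta^2$ of best-response powers.

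Replace the finitely many noise levels and circuit powers by rationals so close that every utility changes by a factor in $[1-\epsilon_0/4,1+\epsilon_0/4]$. An $(\epsilon_0/4)$-NE of the rational game is then an $\epsilon_0$-NE of the game above. Only finitely many parameter values occur, so the dynamic range is constant. ∎

### C. Logic gates

An instance of Pure-Circuit has nodes with values in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*. The task is to satisfy gates of three types.

- NOT: a pure input gives the opposite output.
- OR: the output is $1$ if either input is $1$, and $0$ if both inputs are $0$.
- PURIFY: at least one of the two outputs is pure, and a pure input is copied to both.

The problem is PPAD-complete even when every node is the output of exactly one gate and the input of exactly one gate [18, Cor. 2.3].

We first design the gates for $0$-solutions. A probe is *forced to $0$* if $F_r>0$, and *forced to $1$* if $F_r<0$. A *wire of size $g$* is an anchor targeted by exactly one probe, of gain $g$. Its *value* is the variable $y_r$ of that probe. An *idle* anchor is targeted by no probe, so it has $x=0$. A new idle anchor is used each time one is needed.

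Suppose a probe satisfies

$$F_r=bx_{v(r)}+\nu y_r-\sigma+c_r, \tag{18}$$

where $\nu$ is a constant. We call $\sigma$ its *reading*. Suppose its target is a wire of size $g$, and that

$$\sigma_1-\sigma_0>|bg+\nu|. \tag{19}$$

Then the threshold $c_r=(\sigma_0+\sigma_1-bg-\nu)/2$ forces the probe to $0$ when $\sigma\le\sigma_0$ and to $1$ when $\sigma\ge\sigma_1$. We call this a *$(\sigma_0,\sigma_1)$-comparator*.

A *plain* probe has zero offset and uses a fixed port $(k,\{j\})$ with $\beta=D_{kj}>0$. By (16), $s_{r,j}=x_j+D_{jk}y_r$. Thus (18) holds with $\sigma=\beta x_j$ and $\nu=2-ab-\beta D_{jk}$. Below, $\nu$ denotes this value.

*Amplifiers.* We choose $(i_0,j_0)$, the plain port and a size $g_0$ so that a pure value on a wire of size $g_0$ can be copied to a wire of arbitrarily large size $\Gamma$. There are three cases.

1. Some pair has $D_{ij}D_{ji}>1$. Take it as $(i_0,j_0)$, ordered so that $a\ge b$, and use the plain port $(i_0,\{j_0\})$. Then $\beta=a$ and $\nu=2-2ab<0$. Put $g_0=|\nu|/b$. A wire of size $g\ge g_0$ can be copied to one of size $g+g_0/2$, because

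$$|b(g+g_0/2)+\nu|=b(g-g_0/2)<\beta g.$$

In the other two cases, all products $D_{ij}D_{ji}$ are at most one. Choose the plain port so that $\beta$ is the largest off-diagonal entry of $\mathbf D$.

2. Some pair has $a>0$ and $b<\beta$. Take that pair. For large $g_0$, condition (19) allows copying from any size $g\ge g_0$ to size $g+1$.

3. No such pair exists. Then $\mathbf D-\mathbf I$ is $\beta$ times the adjacency matrix of an undirected graph, and $a=b=\beta\le1$. If the graph were a disjoint union of cliques, $\mathbf D+t\mathbf I$ would have diagonal blocks $(1+t-\beta)\mathbf I+\beta\mathbf 1\mathbf 1^T$. These are inverse M-matrices, contrary to $\mathbf D\notin\overline{\mathcal M}$. So the graph contains an induced path $j,k,l$.

   With zero offsets, the port $(k,\{j,l\})$ satisfies (18) with reading $\beta(x_j+x_l)$ and constant $2-3\beta^2$. Take $g_0$ large. First copy the input to two wires of size $g_0/2$ with plain probes. Two wires of size $g\ge g_0/2$ with a common pure value give the reading $0$ or $2\beta g$. By (19), that value can be copied to two wires of size $g+1$.

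Repeating the step gives the amplifier in each case.

An amplified input can also *drive* a plain probe whose target has several probes. If the gains at that target sum to $h$, take $\beta\Gamma>2(bh+|\nu|)$ and threshold $\beta\Gamma/2$. By (18), the probe copies a pure input whatever the other probes do.

Represent each circuit node by a wire of size $g_0$, and read values in $(0,1)$ as $\bot$. Every gate begins by amplifying its inputs.

*PURIFY.* Take $\beta\Gamma/2>|bg_0+\nu|$. Read the amplified wire with a $(0,\beta\Gamma/2)$-comparator and a $(\beta\Gamma/2,\beta\Gamma)$-comparator. Both copy a pure input. For any input, the first is forced to $1$ or the second is forced to $0$.

*OR.* Choose $g$ with $\beta g>|bg_0+\nu|$. Let the inputs drive two probes of gain $g$ with a common target. That anchor has $x=0$ if both inputs are $0$, and $x\ge g$ if either is $1$. Read it with a $(0,\beta g)$-comparator.

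*NOT, case 1.* Give an anchor two plain probes. The first has gain $g_0$ and is driven by the input. The second has gain $2g_0$, an idle source, and threshold $-|\nu|$. Then

$$F_2=b(g_0y_1+2g_0y_2)+\nu y_2-|\nu|=|\nu|(y_1+y_2-1).$$

By (17), a pure $y_1$ gives $y_2=1-y_1$. The anchor therefore has $x=2g_0$ on input $0$ and $x=g_0$ on input $1$. Read it with a $(\beta g_0,2\beta g_0)$-comparator. Condition (19) holds because $bg_0+\nu=0$.

*NOT, cases 2 and 3.* Lemma 1 gives an inverting port $(k,J)$, with $\mathbf q$ and $j$ as in (12). The correspondence $\mathcal S_J$ is locally bounded and has a closed graph. Hence there are $\mu_0<\mu_1$ such that $\mathbf D_{kJ}\mathbf s\ge\mu_1$ for all solutions at points near $\mathbf q$, and $\mathbf D_{kJ}\mathbf s\le\mu_0$ for all solutions at points near $\mathbf q+\mathbf e_j$.

Let the output probe use this port with offsets $\Gamma\mathbf q$. Place the amplified wire, of value $y$, at position $j$, and idle anchors at the other positions. By (16),

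$$\mathbf s_r/\Gamma\in\mathcal S_J\big(\mathbf q+y\,\mathbf e_j+\mathbf D_{Jk}y_r/\Gamma\big).$$

For large $\Gamma$, the reading $\mathbf D_{kJ}\mathbf s_r$ is at least $\Gamma\mu_1$ on input $0$ and at most $\Gamma\mu_0$ on input $1$. Equation (18) holds with the constant $2-ab$, and (19) holds for large $\Gamma$. A $(\Gamma\mu_0,\Gamma\mu_1)$-comparator completes the gate.

*Conclusion of the proof.* The three gadgets are fixed and finite. In a $0$-solution, every output value required by a gate is forced by a strict inequality.

The gates therefore also hold in all $\eta$-solutions, for some $\eta>0$. Otherwise, one clause of one gate would fail along a sequence of $\eta$-solutions of its gadget with $\eta\to0$. The variables are bounded, so a subsequence converges to a $0$-solution, in which the hypothesis of the clause still holds. The relevant output is forced there. By (17), it takes the forced value far enough along the subsequence, a contradiction.

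Replace each gate of the circuit by its gadget. The resulting scheme has linear size and uses a fixed finite list of parameters. Each anchor occurs at most three times as a target or source. By Lemma 2, any $\epsilon$-NE of the corresponding game yields a solution of the circuit. This proves Theorem 2(b).

## Appendix E: Proof of Proposition 6

Part (a) follows by inverting the matrix. A matrix as in (b) is strictly ultrametric. By [22], its inverse is strictly diagonally dominant with positive diagonal and nonpositive off-diagonal entries.

For (c), we use induction on the order. The hypotheses pass to principal submatrices, and strict diagonal dominance makes $\mathbf C$ a P-matrix.

Fix $k\ne i$, and let $S$ contain the other indices. By induction and (5), $\mathbf v=\mathbf C_{SS}^{-1}\mathbf C_{Si}\ge\mathbf 0$. Hence $\mathbf v\le\mathbf C_{SS}\mathbf v=\mathbf C_{Si}$. The Schur complement of $\mathbf C_{SS}$ has order two and positive determinant. Its $(k,i)$ entry is

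$$C_{ki}-\mathbf C_{kS}\mathbf v\ge C_{ki}-\sum_{l\in S}C_{kl}C_{li}\ge0.$$

The inverse of this Schur complement is the $\{k,i\}$ block of $\mathbf C^{-1}$, so $[\mathbf C^{-1}]_{ki}\le0$.

Now let $J$ contain all indices except $k$. By induction, $\mathbf v=\mathbf C_{JJ}^{-1}\mathbf 1\ge\mathbf 0$, and so $\mathbf v\le\mathbf 1$. Therefore

$$[\mathbf C^{-1}\mathbf 1]_k=[\mathbf C^{-1}]_{kk}(1-\mathbf C_{kJ}\mathbf v)\ge0.$$

For (d), the inequality $d_{ki}^\alpha\le2^{\alpha-1}(d_{kl}^\alpha+d_{li}^\alpha)$ gives $B_{kl}B_{li}\le2^{\alpha-1}B_{ki}(B_{kl}+B_{li})$. With $\bar B=\max_k\sum_{i\ne k}B_{ki}$,

$$\sum_{l\ne k,i}C_{kl}C_{li}\le2^\alpha\kappa^2\bar B\,B_{ki}\le B_{ki}/\kappa\le C_{ki}.$$

Also, $\sum_{l\ne k}C_{kl}\le\kappa\bar B<1$. Thus (c) applies.
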